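\documentclass[11pt]{article}
\usepackage{times,cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\sloppy
\allowdisplaybreaks

\title{Covering Radius and Distortion of Binary Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary code has locality $r$ if each symbol of a codeword is determined by at most $r$ other symbols. We ask how low the rate of such a code can be if binary words lie within relative distance $\rho$ of it, on average or in the worst case. For a linear code these distances are the mean and the largest relative weight of a coset leader. With disjoint repair groups, we find both trade-offs exactly. With arbitrary repair groups, and without assuming linearity, we find the average-case trade-off for $\rho$ above an explicit threshold that decreases to $(3-\sqrt3)/6\approx0.211$ as $r$ grows. Disjoint parity checks are optimal in that range. The constant is sharp: at each smaller $\rho>0$, overlapping groups do strictly better once $r$ is large. In the worst case, overlapping groups do strictly better for all $r\ge2$ and $1/(2r)<\rho<1/2$. For fixed $0<\rho<1/2$, up to factors polynomial in $r$, they lower the excess over the sphere-covering bound from $(1-2\rho)^{r}$ to $(1-2\rho)^{2r}$, and no code does better.
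\end{abstract}

\section{Introduction}

Let $\cC\subseteq\F_2^n$ be a nonempty code, not necessarily linear, of rate $R(\cC)=\frac1n\log_2|\cC|$. It is a locally repairable code (LRC) with locality $r$ \cite{GHSY} if for every coordinate $i$ there is a set $S_i$ of at most $r$ other coordinates such that, on $\cC$, the symbol at $i$ is a function of the symbols in $S_i$. The set $S_i\cup\{i\}$ is a repair group. The code has \emph{disjoint repair groups} if these sets can be chosen so that the distinct ones partition the coordinates.

Agarwal and Mazumdar \cite{AM}, building on \cite{FT,IS}, bound the rate of a linear LRC of given minimum distance by counting the low-weight coset leaders of $\cC^\perp$. These form a ball in the coset leader graph $\T(\cC)$, whose vertices are the cosets of $\cC^\perp$, adjacent when they are at Hamming distance one. They obtain one estimate for arbitrary repair groups and a stronger one for disjoint groups.

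An LRC has a second coset leader graph, $\T(\cC^\perp)$, on the cosets of $\cC$ itself. What does locality do to this graph? Its mean distance and its diameter, divided by $n$, are
\begin{equation}
D(\cC)\defeq\frac1n\E_y d(y,\cC),\qquad \bar D(\cC)\defeq\frac1n\max_y d(y,\cC),
\end{equation}
where $y$ ranges uniformly over $\F_2^n$. These are the \emph{distortion} and the relative \emph{covering radius}, and they make sense for nonlinear codes too. They measure the fraction of the bits of a file that must be changed to turn it into a repairable word, while $R(\cC)$ is the cost of describing that word. We write
\begin{equation}\label{eq:def}
R_r(\rho)\defeq\lim_{\varepsilon\downarrow0}\ \inf\{R(\cC):\cC\text{ has locality }r,\ D(\cC)\le\rho+\varepsilon\},
\end{equation}
where all lengths are allowed and $\inf\emptyset=\infty$. Direct powers preserve $R$, $D$, $\bar D$ and locality, so this is also the asymptotic optimum. Define $\bar R_r(\rho)$ in the same way from $\bar D$. Let $R_r^{\dis}(\rho)$ and $\bar R_r^{\dis}(\rho)$ be the versions for disjoint repair groups.

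Without locality, both problems have the answer $1-h(\rho)$, which is Shannon's rate-distortion function and the sphere-covering bound \cite{CHLL}. We know of no earlier work on either trade-off for LRCs, and of no lower bound on the rate beyond this one. The closest results concern other code classes or other parameters. Lower bounds on the rate-distortion function of codes with sparse \emph{generator} matrices are given in \cite{DWR,KU}. The local recovery in lossy compression discussed in \cite{MCW} is of that kind: a reconstructed symbol depends on few compressed bits. The covering radius of the \emph{dual} of an LRC is used in \cite{KC}, and channel coding with LRCs is studied in \cite{Maz}.

Work on minimum distance has tended to single out disjoint groups. They are forced in many distance-optimal codes \cite{GXY}, and the sharpest bounds of \cite{Roth} assume them. Shangguan and Yang \cite{SY} conjectured that they are extremal for the coset count of $\cC^\perp$, and proved this for checks of weight three. For our two problems, the answer depends on the criterion and on $\rho$. Disjoint groups minimize the rate at large distortion. For large $r$ they stop doing so exactly at $\rho=(3-\sqrt3)/6$. For the covering radius they are suboptimal whenever $r\ge2$ and $1/(2r)<\rho<1/2$.

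Our converse starts from the test-channel argument of rate-distortion theory, in a form close to that of Kudekar and Urbanke \cite{KU}. It reveals the coordinates in a greedy order of the kind used in \cite{GHSY}. The main new step is Lemma~\ref{lem:key}, a lower bound on the posterior bias of a repairable symbol that does not depend on how the groups overlap. It is derived from Bonami's hypercontractive inequality \cite{Bonami}. Our constructions take random subcodes of a fixed LRC, as do the Gilbert--Varshamov bounds of \cite{CM,TBF}, and one of them adapts the extended direct sum of Graham and Sloane \cite{GS}.

Section~\ref{sec:main} states the theorems, and Section~\ref{sec:method} sets up the test channel. The remaining subsections prove the theorems in order.

\subsubsection*{Notations}
We write $\log$ for the base-$2$ logarithm, $\ln$ for the natural logarithm, $h$ for the binary entropy and $d$ for Hamming distance. The restriction of $y$ to $S\subseteq[n]=\{1,\dots,n\}$ is $y_S$. Words are added over $\F_2$. Inside real-valued expressions, bits are read as signs, $0\mapsto+1$ and $1\mapsto-1$. Expectations and norms $\|f\|_p=(\E|f|^p)^{1/p}$ on a cube are with respect to the uniform measure. The direct sum of $L$ copies of a code $\cA$ is $\cA^L$. Throughout, $r\ge1$ and $0<\rho<1/2$.

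\section{Rate bounds for covering with LRCs}

\subsection{Main results}\label{sec:main}

One family of curves describes all the results. For $0\le\theta<1$ and an integer $m\ge2$, put
\begin{gather}
\ell(\theta,\rho)\defeq\rho\log(1-\theta)+(1-\rho)\log(1+\theta),\qquad
\gamma_m(\theta)\defeq-\frac1m\log(1-\theta^m),\nonumber\\
\Phi_m(\rho)\defeq\sup_{0\le\theta<1}\big[\ell(\theta,\rho)+\gamma_m(\theta)\big].
\end{gather}
By Lemma~\ref{lem:phi} below, $\Phi_m(\rho)=\infty$ for $\rho<1/m$. For $\rho>1/m$ the supremum is attained at the unique $\theta$ with
\begin{equation}\label{eq:rhom}
\rho=\rho_m(\theta)\defeq\frac{(1-\theta)(1+\theta^{m-1})}{2(1-\theta^m)}.
\end{equation}
For fixed $\rho$ and $m\to\infty$,
\begin{equation}\label{eq:asym}
\Phi_m(\rho)=1-h(\rho)+(1+o(1))\frac{\log e}{m}(1-2\rho)^m.
\end{equation}

\begin{theorem}[General LRC]\label{thm:general}
If $\rho\ge\rho_{2r+2}(1/\sqrt3)$, then
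\begin{equation}\label{eq:exact}
R_r(\rho)=\Phi_{2r+2}(\rho),
\end{equation}
and this rate is achieved by linear codes with disjoint repair groups. For every $\rho$,
\begin{equation}\label{eq:allrho}
\bar R_r(\rho)\ge R_r(\rho)\ge1-h(\rho)+\frac{\log e}{4(r+1)^2}(1-2\rho)^{2r+2}.
\end{equation}
\end{theorem}

The threshold $\rho_{2r+2}(1/\sqrt3)$ is $0.2335\ldots$ for $r=2$ and $0.2185\ldots$ for $r=3$. It decreases to
\[
\rho^*\defeq\frac{3-\sqrt3}{6}=0.2113\ldots.
\]
For disjoint groups, no restriction on $\rho$ is needed, and the worst case can be solved as well.

\begin{theorem}[LRC with Disjoint Repair Groups]\label{thm:disjoint}
For every $\rho$,
\[
R^{\dis}_r(\rho)=\Phi_{2r+2}(\rho)\qquad\text{and}\qquad\bar R^{\dis}_r(\rho)=\Phi_{r+1}(\rho).
\]
The first rate is achieved by linear codes. The second is achieved by possibly nonlinear subcodes of a direct sum of even-weight codes.
\end{theorem}

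The next three theorems describe what overlapping groups gain.

\begin{theorem}[Covering Radius with Overlapping Groups]\label{thm:cover}
For $r\ge2$ we have $\bar R_r(\rho)\le\Phi_{2r}(\rho)$, by means of linear codes. Consequently,
\[
\bar R_r(\rho)<\bar R_r^{\dis}(\rho)\qquad\text{for }\frac1{2r}<\rho<\frac12.
\]
\end{theorem}

Thus overlapping groups with locality $r$ cover at least as well as disjoint groups with locality $2r-1$. This doubling is essentially the whole gain, because in the range of \eqref{eq:exact} we have
\begin{equation}\label{eq:sandwich}
\bar R^{\dis}_{2r+1}(\rho)\le\bar R_r(\rho)\le\bar R^{\dis}_{2r-1}(\rho).
\end{equation}
For fixed $\rho>\rho^*$, the excess $\bar R_r(\rho)-1+h(\rho)$ is therefore $\Theta((1-2\rho)^{2r}/r)$. With disjoint groups it is $\Theta((1-2\rho)^r/r)$. For fixed $\rho\le\rho^*$, \eqref{eq:allrho} matches Theorem~\ref{thm:cover} within a factor $O(r)$.

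\begin{theorem}[The Constant $\rho^*$ Is Sharp]\label{thm:sharp}
For every fixed $\rho<\rho^*$,
\[
\limsup_{r\to\infty}\frac{R_r(\rho)-1+h(\rho)}{R_r^{\dis}(\rho)-1+h(\rho)}<1,
\]
and the improvement is achieved by linear codes. For every fixed $\rho>\rho^*$, the ratio equals $1$ for all large $r$.
\end{theorem}

\begin{theorem}[Smallest Possible Radius]\label{thm:smallest}
Over all codes with locality $r$, of any rate, the infima of $D(\cC)$ and $\bar D(\cC)$ are both $(1+o(1))/(r\log r)$ as $r\to\infty$. With disjoint repair groups they are $1/(2r+2)$ and $1/(r+1)$ respectively.
\end{theorem}

Table~\ref{tab} compares the curves for $r=2$. We do not determine $R_r(\rho)$ exactly below the threshold of Theorem~\ref{thm:general}, nor where $\bar R_r(\rho)$ lies within \eqref{eq:sandwich}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$\rho$ & $0.25$ & $0.30$ & $0.35$ & $0.40$\\\hline
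no locality, $1-h(\rho)$ & $0.1887$ & $0.1187$ & $0.0659$ & $0.0290$\\
$R_2(\rho)=\Phi_6(\rho)$ & $0.1932$ & $0.1198$ & $0.0661$ & $0.0291$\\
upper bound $\Phi_4(\rho)$ on $\bar R_2(\rho)$ & $0.2500$ & $0.1328$ & $0.0695$ & $0.0297$\\
$\bar R_2^{\dis}(\rho)=\Phi_3(\rho)$ & $\infty$ & $\infty$ & $0.0953$ & $0.0348$
\end{tabular}
\caption{Rates for locality $r=2$.}\label{tab}
\end{table}

\subsection{The method of the test channel}\label{sec:method}

Fix $0<\theta<1$, and let $X$ be uniform on a code $\cC$ of length $n$. For $J\subseteq[n]$ define
\begin{equation}
Z_J(y)\defeq\E_X\prod_{j\in J}(1+\theta X_jy_j),\qquad Z\defeq Z_{[n]},\qquad
g_\cC(\theta)\defeq-\frac1n\E_y\log Z(y).
\end{equation}
The function $Z$ is the output density when $X$ is sent through a binary symmetric channel with crossover probability $(1-\theta)/2$. For a linear code it is a normalized weight enumerator of the coset $y+\cC$. Note that $y$ is uniform in the definition of $g_\cC$; it is not drawn from the channel. Since $\E Z=1$, Jensen's inequality gives $g_\cC\ge0$.

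\begin{lemma}\label{lem:converse}
Every code satisfies
\[
R(\cC)\ge\ell(\theta,D(\cC))+g_\cC(\theta)\quad\text{and}\quad
R(\cC)\ge\ell(\theta,\bar D(\cC))-\frac1n\min_y\log Z(y).
\]
\end{lemma}

\begin{proof}
Keeping only a nearest codeword gives $Z(y)\ge|\cC|^{-1}(1-\theta)^{d(y,\cC)}(1+\theta)^{n-d(y,\cC)}$. Hence
\[
R(\cC)\ge\ell\big(\theta,d(y,\cC)/n\big)-\frac1n\log Z(y)\qquad\text{for all }y.
\]
Both claims follow, because $\ell$ is affine and decreasing in its second argument.
\end{proof}

In the other direction we use the standard random coding argument inside a power of a fixed code $\cA$. Its linear version goes back to Goblick \cite{Goblick}. Every subcode of $\cA^L$ inherits the repair groups of $\cA$.

\begin{lemma}\label{lem:random}
Let $\cA$ be a linear code of length $N$. For each $y\in\F_2^N$, let $K(\cdot|y)$ be a positive probability distribution on $\cA$, and put
\[
\mu(y)\defeq\sum_{x\in\cA}K(x|y)\,d(x,y),\qquad I(y)\defeq\sum_{x\in\cA}K(x|y)\log\big(|\cA|K(x|y)\big).
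\]
As $L\to\infty$, the code $\cA^L$ contains
\begin{enumerate}
\item[(a)] a linear subcode with $R\le\E I/N+o(1)$ and $D\le\E\mu/N+o(1)$;
\item[(b)] a subcode with $R\le\max I/N+o(1)$ and $\bar D\le\max\mu/N+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $y=(y^1,\dots,y^L)$, call $x\in\cA^L$ \emph{close} to $y$ if $d(x,y)\le\sum_j\mu(y^j)+L^{2/3}$. Draw the blocks $x^j$ independently from $K(\cdot|y^j)$. By Chebyshev's inequality, for large $L$ and every $y$, with probability at least $1/2$ the word $x$ is close to $y$ and satisfies
\[
\prod_jK(x^j|y^j)\le|\cA|^{-L}\,2^{\sum_jI(y^j)+L^{2/3}}.
\]
So the fraction $p(y)$ of $\cA^L$ that is close to $y$ is at least $2^{-\sum_jI(y^j)-L^{2/3}-1}$.

For (a), take the span of $k=\lceil L\E I+3L^{2/3}\rceil$ independent uniform words of $\cA^L$. Their $2^k-1$ nontrivial combinations are uniform and pairwise independent. Hence the probability that none is close to $y$ is at most $1/((2^k-1)p(y))$. This is $o(1)$ when $\sum_jI(y^j)\le L\E I+L^{2/3}$, which holds for all but an $o(1)$ fraction of the $y$. Some span therefore contains a close word for all but an $o(1)$ fraction of the $y$. Averaging the distance over $y$ proves (a).

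For (b), take $\lceil LN\,2^{L\max I+L^{2/3}+1}\rceil$ independent uniform words of $\cA^L$. A given $y$ has no close word among them with probability at most $e^{-LN}$, and there are only $2^{LN}$ words $y$.
\end{proof}

We apply the lemma with the posterior distribution of the test channel,
\[
K_\theta(x|y)\defeq\frac{(1-\theta)^{d(x,y)}(1+\theta)^{N-d(x,y)}}{|\cA|\,Z(y)},
\]
where $Z$ is computed for $\cA$. For this choice, substitution and differentiation give
\begin{align}
\frac{I(y)}N&=\ell\Big(\theta,\frac{\mu(y)}N\Big)-\frac1N\log Z(y),\label{eq:I}\\
\frac{\partial}{\partial\theta}\Big[\ell(\theta,\rho)-\frac1N\log Z(y)\Big]&=\frac{2\log e}{1-\theta^2}\Big(\frac{\mu(y)}N-\rho\Big).\label{eq:deriv}
\end{align}

\begin{lemma}\label{lem:stationary}
Let $\cA$ be linear, and let $\theta\in(0,1)$ be a stationary point of $\ell(\cdot,\rho)+g_\cA$. Then $\cA^L$ has linear subcodes of distortion at most $\rho+o(1)$ and rate at most $\ell(\theta,\rho)+g_\cA(\theta)+o(1)$.
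\end{lemma}

\begin{proof}
Averaging \eqref{eq:deriv} over $y$ gives $\E\mu/N=\rho$. Averaging \eqref{eq:I} then gives $\E I/N=\ell(\theta,\rho)+g_\cA(\theta)$. Apply Lemma~\ref{lem:random}(a).
\end{proof}

We also need the shape of the function $F_m(\theta)\defeq\ell(\theta,\rho)+\gamma_m(\theta)$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] If $\rho<1/m$, then $\Phi_m(\rho)=\infty$. For $m\ge3$, the function $\rho_m$ decreases strictly from $1/2$ to $1/m$ on $(0,1)$. If $\rho>1/m$, then $F_m$ increases up to the solution of \eqref{eq:rhom} and decreases afterwards.
\item[(b)] Fix $\rho$ and put $\theta_0=1-2\rho$. For large $m$, we have $F_m(\theta)<1-h(\rho)$ whenever $|\theta-\theta_0|\ge m^{-2}$. Moreover, \eqref{eq:asym} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $\theta\to1$, we have $F_m(\theta)=(\rho-1/m)\log(1-\theta)+O(1)$, which gives the first claim. The others follow from
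\[
F_m'(\theta)=\frac{2\log e}{1-\theta^2}\big(\rho_m(\theta)-\rho\big),\qquad
1-2\rho_m(e^{-u})=\frac{\sinh((m/2-1)u)}{\sinh(mu/2)}.
\]
Indeed, $x\coth x$ is increasing, so for $m\ge3$ the last ratio decreases strictly from $1-2/m$ to $0$ on $u>0$.

(b) The difference $1-h(\rho)-\ell(\theta,\rho)$ is the relative entropy between the Bernoulli distributions with parameters $\rho$ and $(1-\theta)/2$. It vanishes at $\theta_0$, and by Pinsker's inequality it is at least $(\theta-\theta_0)^2/2$. Uniformly for $|\theta-\theta_0|\le m^{-2}$,
\[
\gamma_m(\theta)=(1+o(1))\frac{\log e}m\theta_0^m=o(m^{-4}).
\]
Hence $F_m(\theta_0\pm m^{-2})<1-h(\rho)<F_m(\theta_0)$ for large $m$. The first claim now follows from (a). The estimate of $\gamma_m$ on the remaining interval gives \eqref{eq:asym}.
\end{proof}

Let $\cA$ be the even-weight code of length $r+1$. Then $Z(y)=1+\theta^{r+1}\prod_iy_i$, so $g_\cA=\gamma_{2r+2}$. Lemmas~\ref{lem:stationary} and~\ref{lem:phi}(a) show that
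\begin{equation}\label{eq:upper}
R_r(\rho)\le R_r^{\dis}(\rho)\le\Phi_{2r+2}(\rho),\qquad\text{by means of linear codes,}
\end{equation}
for $\rho>1/(2r+2)$. The endpoint $\rho=1/(2r+2)$ follows from the limit in \eqref{eq:def}, since $\Phi_m$ is nonincreasing. Below the endpoint there is nothing to prove.

\subsection{Lower bound for general LRCs: proof of Theorem~\ref{thm:general}}

We reveal $y$ one coordinate at a time. If $i\notin J$, then
\begin{equation}\label{eq:step}
Z_{J\cup\{i\}}=Z_J\cdot(1+\theta y_ib),\qquad
b\defeq\frac1{Z_J}\E_X\Big[X_i\prod_{j\in J}(1+\theta X_jy_j)\Big]\in[-1,1].
\end{equation}
The \emph{bias} $b$ is the posterior mean of $X_i$, and it depends only on $y_J$. We will show that it cannot be small in mean square once $S_i$ has been revealed. When groups overlap, the other revealed coordinates can give $X_{S_i}$ a complicated distribution. We therefore need a bound that holds for every distribution.

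For a function $f$ on $\{\pm1\}^s$, let
\[
T_\theta f(y)\defeq\E_x\Big[f(x)\prod_{j=1}^s(1+\theta x_jy_j)\Big].
\]
This operator multiplies the character $\chi_U=\prod_{j\in U}y_j$ by $\theta^{|U|}$, and it satisfies $\|T_\theta f\|_1\le\|f\|_1$. Bonami's inequality \cite{Bonami} (see \cite[Chapter 9]{OD}) states that, for $0\le\theta\le1/\sqrt3$ and all real $f$,
\begin{equation}\label{eq:bonami}
\|T_\theta f\|_4\le\|f\|_2\qquad\text{and}\qquad\|T_\theta f\|_2\le\|f\|_{4/3}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\nu:\{\pm1\}^s\to[0,\infty)$ have mean $1$, and let $\varphi:\{\pm1\}^s\to\{\pm1\}$ be any function. Put $P=T_\theta\nu$ and $b=T_\theta(\varphi\nu)/P$. Then
\begin{enumerate}
\item[(a)] $\E[P|b|]\ge\theta^s$ for $0<\theta<1$;
\item[(b)] $\E[b^2]\ge\theta^{2s}$ for $0<\theta\le1/\sqrt3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi=\chi_{[s]}$. Multiplication by $\chi$ sends $\chi_U$ to $\chi_{[s]\setminus U}$. Hence $T_\theta(\chi T_\theta f)=\theta^s\chi f$ for every character $f$, and so for every $f$. Taking $f=\varphi\nu$ gives the pointwise identity
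\[
\theta^s\nu=|T_\theta(\chi bP)|.
\]
Taking $L^1$ norms proves (a). For (b), take $L^2$ norms and use \eqref{eq:bonami}, H\"older's inequality, and \eqref{eq:bonami} again:
\[
\theta^s\|\nu\|_2\le\|bP\|_{4/3}\le\|b\|_2\,\|T_\theta\nu\|_4\le\|b\|_2\,\|\nu\|_2.\qedhere
\]
\end{proof}

The lemma applies to a code as follows. Suppose that $X_i=\varphi(X_S)$ with $|S|=s\le r$ and $i\notin S$. Let $M$ be disjoint from $S\cup\{i\}$. Fix $y_M$, and set
\[
\nu(a)\defeq\frac{2^s}{Z_M}\E_X\Big[\mathbf 1\{X_S=a\}\prod_{j\in M}(1+\theta X_jy_j)\Big].
\]
Then $\nu\ge0$ has mean $1$. With $P$ and $b$ as in Lemma~\ref{lem:key},
\begin{equation}\label{eq:local}
Z_{M\cup S}=Z_M\,P(y_S),\qquad Z_{M\cup S\cup\{i\}}=Z_M\,P(y_S)\big(1+\theta y_ib(y_S)\big).
\end{equation}
In particular, $b$ is the bias in \eqref{eq:step} for $J=M\cup S$.

\begin{lemma}\label{lem:g}
Let $\cC$ have locality $r$. Then
\[
g_\cC(\theta)\ge\gamma_{2r+2}(\theta)\quad\text{if }0<\theta\le1/\sqrt3,\qquad\quad
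g_\cC(\theta)\ge\frac{\log e}{4(r+1)^2}\theta^{2r+2}\quad\text{if }0<\theta<1.
\]
\end{lemma}

\begin{proof}
List the coordinates in rounds. In each round, choose an unlisted coordinate $i$, list the unlisted members of $S_i$, and then list $i$. Call this last coordinate \emph{repaired}. A round lists at most $r+1$ coordinates, so at least $n/(r+1)$ coordinates are repaired. Below, $J$ is the set of coordinates listed before a coordinate $i$. If $i$ is repaired, then $S_i\subseteq J$, and we can use \eqref{eq:local} with $S=S_i$ and $M=J\setminus S_i$.

Suppose first that $\theta\le1/\sqrt3$. By \eqref{eq:step} and Jensen's inequality,
\[
\E\log Z_{J\cup\{i\}}-\E\log Z_J=\frac12\E\log(1-\theta^2b^2)\le\frac12\log\big(1-\theta^2\E b^2\big)\le0.
\]
If $i$ is repaired, Lemma~\ref{lem:key}(b) applies for each fixed $y_M$ and gives $\E b^2\ge\theta^{2r}$. Summing over $i$, starting from $Z_\emptyset=1$, we get
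\[
\E\log Z\le\frac n{2(r+1)}\log(1-\theta^{2r+2}).
\]
This is the first claim.

For general $\theta$, we follow the moment $\E Z_J^\lambda$ with $\lambda=r/(r+1)$. Since $\binom{\lambda}{2k}<0$ for all $k\ge1$, we have
\[
\tfrac12\big[(1+z)^\lambda+(1-z)^\lambda\big]\le1-\tfrac12\lambda(1-\lambda)z^2\qquad(|z|<1).
\]
Therefore
\begin{equation}\label{eq:moment}
\E Z_{J\cup\{i\}}^\lambda\le\E Z_J^\lambda-\tfrac12\lambda(1-\lambda)\theta^2\,\E[Z_J^\lambda b^2].
\end{equation}
Let $i$ be repaired, and fix $y_M$. We have $P\le2^r$, so $P^\lambda\ge P/2$. We also have $\E P=1$, so $\E P^\lambda\le1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:key}(a),
\[
\E[P^\lambda b^2]\ge\tfrac12\E[Pb^2]\ge\tfrac12\big(\E[P|b|]\big)^2\ge\tfrac12\theta^{2r}\E P^\lambda.
\]
Multiplying by $Z_M^\lambda$ and averaging over $y_M$ gives $\E[Z_J^\lambda b^2]\ge\frac12\theta^{2r}\E Z_J^\lambda$. By \eqref{eq:moment}, each repaired coordinate multiplies the moment by at most $1-\frac14\lambda(1-\lambda)\theta^{2r+2}$. The other coordinates do not increase it. Hence
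\[
\E\ln Z\le\frac1\lambda\ln\E Z^\lambda\le-\frac n{r+1}\cdot\frac{(1-\lambda)\theta^{2r+2}}4,
\]
which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $\rho\ge\rho_{2r+2}(1/\sqrt3)$, then by Lemma~\ref{lem:phi}(a) the supremum defining $\Phi_{2r+2}(\rho)$ is attained at some $\theta\le1/\sqrt3$. For this $\theta$, Lemmas~\ref{lem:converse} and~\ref{lem:g} show that every code with locality $r$ and $D(\cC)\le\rho+\varepsilon$ has
\[
R(\cC)\ge\ell(\theta,\rho+\varepsilon)+\gamma_{2r+2}(\theta).
\]
Letting $\varepsilon\to0$ and using \eqref{eq:upper} proves \eqref{eq:exact}. For \eqref{eq:allrho}, argue in the same way with $\theta=1-2\rho$ and the second bound of Lemma~\ref{lem:g}, and note that $\bar D\ge D$.
\end{proof}

\subsection{Exact rates for disjoint repair groups: proof of Theorem~\ref{thm:disjoint}}\label{sec:disjoint}

When the groups are disjoint, we can reveal a whole group in one step. Only part (a) of Lemma~\ref{lem:key} is then needed, so every $\theta<1$ is allowed.

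\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
Let $M$ be the union of the groups already revealed, and let $S\cup\{i\}$ be the next group. Fix $y_M$. By \eqref{eq:local}, for each $y_S$ the two choices of $y_i$ give the ratio $Z_{M\cup S\cup\{i\}}/Z_M$ the values
\[
P_\pm\defeq P\cdot(1\pm\theta|b|).
\]
By Lemma~\ref{lem:key}(a), $\E P_\pm=1\pm t$ for some $t\ge\theta^{r+1}$. Thus some choice of $y$ on the group makes the ratio at most $1-\theta^{r+1}$. By Jensen's inequality, the mean of the logarithm of the ratio is
\[
\tfrac12\E\log P_++\tfrac12\E\log P_-\le\tfrac12\log(1-t^2)\le\tfrac12\log(1-\theta^{2r+2}).
\]
There are at least $n/(r+1)$ groups. Summing the last inequality gives $g_\cC\ge\gamma_{2r+2}$. Choosing $y$ group by group gives $-\frac1n\min_y\log Z(y)\ge\gamma_{r+1}(\theta)$. By Lemma~\ref{lem:converse}, for all $0<\theta<1$,
\begin{equation}\label{eq:disconv}
R(\cC)\ge\ell(\theta,D(\cC))+\gamma_{2r+2}(\theta),\qquad R(\cC)\ge\ell(\theta,\bar D(\cC))+\gamma_{r+1}(\theta).
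\end{equation}
This proves both lower bounds. The first is matched by \eqref{eq:upper}.

It remains to show that $\bar R^{\dis}_r(\rho)\le\Phi_N(\rho)$, where $N=r+1$. As in \eqref{eq:upper}, it suffices to treat $\rho>1/N$. Let $\cA$ be the even-weight code of length $N$. We choose $K(\cdot|y)$ according to the parity of $y$.

If $y$ has odd weight, then $Z(y)=1-\theta^N$. Use $K_\theta$ with $\rho_N(\theta)=\rho$. The left side of \eqref{eq:deriv} is then $F_N'(\theta)=0$, so $\mu(y)=\rho N$. By \eqref{eq:I}, $I(y)=N\Phi_N(\rho)$.

If $y$ has even weight, then $Z(y)=1+\theta^N$. As $\theta$ goes from $0$ to $1$, the mean distance under $K_\theta$ moves continuously from $N/2$ to $0$. Use a value of $\theta$ at which it equals $\rho N$. By \eqref{eq:I}, $I(y)\le N\ell(\theta,\rho)\le N\Phi_N(\rho)$.

Lemma~\ref{lem:random}(b) now gives the required codes.
\end{proof}

\subsection{Covering with overlapping groups: proof of Theorem~\ref{thm:cover}}

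With disjoint parity checks, the hardest words to cover are those that violate every check. Adding to each check a coordinate that it shares with many others removes this worst case. In fact, one unit of locality converts distortion into covering radius for every linear code.

\begin{lemma}\label{lem:convert}
Let $\cC$ be a linear code with locality $r$. For every $L\ge1$ there is a linear code $\cC'$ with locality $r+1$ such that
\[
R(\cC')\le R(\cC)+1/L\qquad\text{and}\qquad\bar D(\cC')\le D(\cC)+1/L.
\]
\end{lemma}

\begin{proof}
Let $n$ be the length of $\cC$. On a linear code the repair functions are linear. So for each $i\in[n]$ there is a word $v_i\in\cC^\perp$ of weight at most $r+1$ whose support contains $i$. Let $H$ be the $n\times n$ matrix with rows $v_i$, and define
\[
\cC'\defeq\{(c^1+z,\dots,c^L+z,\,Hz):c^1,\dots,c^L\in\cC,\ z\in\F_2^n\}.
\]
The first $L$ blocks form an extended direct sum in the sense of \cite{GS}. The last block is there to keep the checks short.

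The code $\cC'$ has length $(L+1)n$ and dimension at most $L\dim\cC+n$. For each $i$ and $j$, the identity $\langle v_i,c^j+z\rangle=(Hz)_i$ is a parity check of weight at most $r+2$. It involves coordinate $i$ of block $j$ and coordinate $i$ of the last block. Hence $\cC'$ has locality $r+1$.

Finally, fix any word $(y^1,\dots,y^{L+1})$. For uniform $z$, the sum $\sum_{j\le L}d(y^j+z,\cC)$ has mean $LnD(\cC)$, so it is at most this value for some $z$. The last block adds at most $n$ to the distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Apply Lemma~\ref{lem:convert} to the linear codes of locality $r-1$ given by \eqref{eq:upper}, and let $L\to\infty$. This gives $\bar R_r(\rho)\le\Phi_{2r}(\rho)$.

If $\rho>1/(2r)$, then $\Phi_{2r}(\rho)$ is attained at some $\theta\in(0,1)$. Since $2r>r+1$, we have $\gamma_{2r}(\theta)<\gamma_{r+1}(\theta)$. Hence $\Phi_{2r}(\rho)<\Phi_{r+1}(\rho)=\bar R_r^{\dis}(\rho)$.
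\end{proof}

\subsection{Sharpness of the threshold: proof of Theorem~\ref{thm:sharp}}

The restriction $\theta\le1/\sqrt3$ entered through \eqref{eq:bonami}. We now show that the same constant governs codes in which many checks share one coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The statement for $\rho>\rho^*$ follows from Theorems~\ref{thm:general} and~\ref{thm:disjoint}. Let $\rho<\rho^*$, so that $\theta_0=1-2\rho$ satisfies $\theta_0^2>1/3$.

Write $\theta_0=\tanh\beta_0$ and $f=\ln\cosh$, and let $\xi$ be a standard Gaussian variable. For $\sigma>0$ put
\[
G(\sigma)\defeq\frac{\sigma^2}2+f(\beta_0)-\E f(\beta_0+\sigma\xi).
\]
We have $f''(\beta_0)=1-\theta_0^2$ and $f^{(4)}(\beta_0)=2(3\theta_0^2-1)(1-\theta_0^2)$, and $f^{(6)}$ is bounded. Taylor's theorem gives
\[
G(\sigma)=\frac{\theta_0^2\sigma^2}2-\frac{(3\theta_0^2-1)(1-\theta_0^2)}4\,\sigma^4+O(\sigma^6).
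\]
We may therefore fix $\sigma>0$ such that
\begin{equation}\label{eq:G}
G(\sigma)<\theta_0^2\sigma^2/2.
\end{equation}

Let $\Delta=\lceil\sigma^2\theta_0^{-2r}\rceil$. Define a linear code $\cA$ of length $N=\Delta r+1$ as follows. It has one coordinate $0$ and $\Delta$ disjoint blocks of $r$ coordinates, and the parity of each block must equal the symbol at $0$. This code has locality $r$.

Let $s_j$ be the product of the signs of $y$ on block $j$. For uniform $y$, the variables $y_0,s_1,\dots,s_\Delta$ are independent uniform signs. Write $\theta=\tanh\beta$ and $\theta^r=\tanh\kappa$. Conditioning on $X_0$ gives
\[
Z(y)=\frac12\sum_{a=\pm1}(1+\theta ay_0)\prod_{j=1}^\Delta(1+\theta^ras_j)
=\frac{\cosh\big(\beta y_0+\kappa\sum_js_j\big)}{\cosh\beta\,(\cosh\kappa)^\Delta}.
\]
Since $f$ is even, it follows that
\begin{equation}\label{eq:star}
\frac{N g_\cA(\theta)}{\log e}=\Delta f(\kappa)+f(\beta)-\E f\Big(\beta+\kappa\sum_js_j\Big).
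\end{equation}
By convexity of $f$, the right side is at most $\Delta f(\kappa)=-\frac\Delta2\ln(1-\theta^{2r})$. Hence $0\le g_\cA\le\gamma_{2r}$.

The function $\ell(\cdot,\rho)+g_\cA$ is at least $1-h(\rho)$ at $\theta_0$. By Lemma~\ref{lem:phi}(b), for large $r$ it is less than $1-h(\rho)$ whenever $|\theta-\theta_0|\ge(2r)^{-2}$. So it has a stationary point $\theta_r$ with $|\theta_r-\theta_0|<(2r)^{-2}$. Lemma~\ref{lem:stationary} and the bound $\ell\le1-h(\rho)$ give
\[
R_r(\rho)\le1-h(\rho)+g_\cA(\theta_r),
\]
by means of linear codes.

Now evaluate \eqref{eq:star} at $\theta_r$ and let $r\to\infty$. We have $\beta\to\beta_0$ and $(\theta_r/\theta_0)^r\to1$. Thus $\Delta\kappa^2\to\sigma^2$ and $\Delta f(\kappa)\to\sigma^2/2$. By the central limit theorem, $\kappa\sum_js_j$ converges in distribution to $\sigma\xi$. Its second moments are bounded and $f$ is Lipschitz, so the right side of \eqref{eq:star} tends to $G(\sigma)$. Since $N=(1+o(1))r\sigma^2\theta_0^{-2r}$,
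\[
g_\cA(\theta_r)=\Big(\frac{2G(\sigma)}{\theta_0^2\sigma^2}+o(1)\Big)\frac{\log e}{2r+2}\,\theta_0^{2r+2}.
\]
By Theorem~\ref{thm:disjoint} and \eqref{eq:asym}, the upper limit in the theorem is at most $2G(\sigma)/(\theta_0^2\sigma^2)$. This is less than $1$ by \eqref{eq:G}.
\end{proof}

\subsection{The smallest radius: proof of Theorem~\ref{thm:smallest}}

\begin{proof}[Proof of Theorem~\ref{thm:smallest}]
For disjoint groups, letting $\theta\to1$ in \eqref{eq:disconv} shows that $D(\cC)\ge1/(2r+2)$ and $\bar D(\cC)\ge1/(r+1)$. The even-weight code of length $r+1$ attains both values.

Now let $\cC$ be any code with locality $r$. In the order used for Lemma~\ref{lem:g}, at least $n/(r+1)$ symbols are determined by earlier ones. Hence $R(\cC)\le r/(r+1)$. We also have $0<D(\cC)\le1/2$, and Lemma~\ref{lem:converse} gives $R(\cC)\ge1-h(D(\cC))$. Therefore $h(D(\cC))\ge1/(r+1)$, and
\[
\bar D(\cC)\ge D(\cC)\ge\frac{1-o(1)}{r\log r}.
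\]

For the matching construction, let $r$ be large and choose $k$ with $2^{k-1}\le r/\log r<2^k$. Start from the $k\times(2^k-1)$ parity-check matrix of the Hamming code. Append $r+1-2^{k-1}$ further copies of each of the $k$ unit columns. Every row now has weight $r+1$ and no column is zero, so the resulting code has locality $r$. Every nonzero syndrome is a column, so the covering radius is $1$. The length is at least $k(r+1-2^{k-1})=(1-o(1))\,r\log r$. Thus $D\le\bar D\le(1+o(1))/(r\log r)$ for this code.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} A.~Agarwal and A.~Mazumdar. Bounds on the rate of linear locally repairable codes over small alphabets. arXiv:1607.08547, 2016.

\bibitem{Bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem{CM} V.~R. Cadambe and A.~Mazumdar. Bounds on the size of locally recoverable codes. \emph{IEEE Trans. Inform. Theory}, 61(11):5787--5794, 2015.

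\bibitem{CHLL} G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein. \emph{Covering Codes}. North-Holland, 1997.

\bibitem{DWR} A.~G. Dimakis, M.~J. Wainwright, and K.~Ramchandran. Lower bounds on the rate-distortion function of LDGM codes. arXiv:0808.2073, 2008.

\bibitem{FT} J.~Friedman and J.-P. Tillich. Generalized Alon--Boppana theorems and error-correcting codes. \emph{SIAM J. Discrete Math.}, 19(3):700--718, 2005.

\bibitem{Goblick} T.~J. Goblick. \emph{Coding for a Discrete Information Source with a Distortion Measure}. PhD thesis, MIT, 1962.

\bibitem{GHSY} P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin. On the locality of codeword symbols. \emph{IEEE Trans. Inform. Theory}, 58(11):6925--6934, 2012.

\bibitem{GS} R.~L. Graham and N.~J.~A. Sloane. On the covering radius of codes. \emph{IEEE Trans. Inform. Theory}, 31(3):385--401, 1985.

\bibitem{GXY} V.~Guruswami, C.~Xing, and C.~Yuan. How long can optimal locally repairable codes be? arXiv:1807.01064, 2018.

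\bibitem{IS} E.~Iceland and A.~Samorodnitsky. On coset leader graphs of LDPC codes. \emph{IEEE Trans. Inform. Theory}, 61(8):4158--4163, 2015.

\bibitem{KC} S.~Kadhe and R.~Calderbank. Rate optimal binary linear locally repairable codes with small availability. arXiv:1701.02456, 2017.

\bibitem{KU} S.~Kudekar and R.~Urbanke. Lower bounds on the rate-distortion function of individual LDGM codes. arXiv:0804.1697, 2008.

\bibitem{Maz} A.~Mazumdar. Capacity of locally recoverable codes. arXiv:1808.10262, 2018.

\bibitem{MCW} A.~Mazumdar, V.~Chandar, and G.~W. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. arXiv:1305.3224, 2013.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Roth} R.~M. Roth. Asymptotic bounds on the rate of locally repairable codes. arXiv:2010.14492, 2020.

\bibitem{SY} C.~Shangguan and Y.~Yang. Improved rate-versus-distance upper bounds for LDPC codes. arXiv:2605.01213, 2026.

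\bibitem{TBF} I.~Tamo, A.~Barg, and A.~Frolov. Bounds on the parameters of locally recoverable codes. \emph{IEEE Trans. Inform. Theory}, 62(6):3070--3083, 2016.

\end{thebibliography}

\end{document}
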